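# Minimum-Gini allocation of indivisible supply: a cubic algorithm for equal marginal utilities, and hardness in general

Claude

*Autonomous unpublished manuscript*

**Abstract**

When scarce supply comes in indivisible units, perfect equity between demand regions is usually out of reach, and a planner needs to know how close one can get. We study this question for the utility-based Gini coefficient of Park and Berenguer. If all $m$ regions have the same constant marginal utility on their admissible ranges, we find an allocation of minimum Gini coefficient with $O(m^3)$ arithmetic operations. This covers Mandell's supply-based coefficient, and hence minimum-Gini apportionment, with arbitrary lower and upper bounds. The earlier exact methods that we know rely on integer programming or quadratic knapsack. If marginal utilities may differ by an exponential factor, no polynomial algorithm has a constant approximation ratio unless P = NP. This holds for linear utilities with a single deviating region, and also when all regions share one per-capita utility with two linear pieces. If the ratio between the largest and smallest marginal utilities is polynomially bounded, we give a polynomial-time approximation scheme.

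**Keywords.** Gini index; utility; indivisible supply; apportionment; computational complexity

## 1 Introduction

Supply constrained distribution problems ask how a stock that falls short of demand should be divided among regions. Park and Berenguer (2020) study such a problem for not-for-profit organizations. They give each region a concave utility function, so the value of a unit depends on where it is delivered (location effect) and on how much has been delivered there already (diminishing returns effect). They measure inequity by a utility-based Gini coefficient and trace its trade-off with efficiency by imposing an inequity bound $\epsilon$ that starts at 0.

The units in their model are indivisible, so $\epsilon=0$ is usually infeasible. The trade-off curve begins at the least inequity that an integer allocation can achieve. This paper asks how hard it is to find that point. The question involves neither facilities nor costs, so it isolates the difficulty caused by the equity measure.

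Park and Berenguer count tractability among the merits of both their coefficient and the older supply-based coefficient of Mandell (1991). Their complexity bounds, however, count the integer programs solved. They do not decide whether either coefficient can be minimized in polynomial time. We show that Mandell's can, and that the utility-based one in general cannot unless P = NP.

Let $m$ be the number of demand locations and $\kappa$ the ratio of the largest marginal utility to the smallest. We make three contributions:

• We minimize the Gini coefficient exactly with $O(m^3)$ arithmetic operations whenever all locations have one common marginal utility on their admissible ranges (Theorem 1). In particular, minimum-Gini apportionment is solvable in polynomial time, with or without quota constraints. The reason is that the locally optimal allocations have only $O(m^2)$ distinct Lorenz curves, and each can be rebuilt in linear time.

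• We show that, when $\kappa$ is unrestricted, either effect alone rules out every constant approximation ratio unless P = NP (Theorem 3). It suffices that one location has a different linear utility, or that all locations have the same two-piece utility per capita.

• We give a $(1+\delta)$-approximation for arbitrary increasing concave piecewise linear utilities, in time $(\kappa m)^{O(1/\sqrt\delta)}$ times a polynomial in the input size (Theorem 4).

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 develops the exact algorithm. Section 5 treats unequal marginal utilities, Section 6 gives illustrations, and Section 7 closes with open questions. The proofs are collected in the Appendix.

## 2 Literature review

**The Gini coefficient in distribution problems**

Mandell (1991) uses the Gini coefficient in bicriteria models of public service delivery. Eisenhandler and Tzur (2019), Park and Berenguer (2020) and Alem et al. (2021) use versions of it in food distribution and humanitarian logistics. These papers embed the coefficient in mathematical programs. Aleksandrov et al. (2018) observe that minimizing it is NP-hard when agents value distinct indivisible items. In our setting all units are identical, so that result does not apply.

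**Apportionment**

If the utility of a location is the amount it receives, our problem is to apportion seats among states so as to minimize the Gini coefficient of representation. The classical apportionment methods minimize separable measures of disproportionality (Balinski and Young 2001, Lauwers and Van Puyenbroeck 2008). Greedy algorithms solve separable convex allocation problems (Ibaraki and Katoh 1988), but the Gini coefficient is not separable, and its local minima need not be global.

The work closest to ours is Pretolani (2014). He minimizes the Gini index over the apportionments that round every quota up or down, by a reduction to quadratic knapsack. That problem is NP-hard in general, although he finds the resulting instances easy in practice. Pretolani (2017) lists the general case under ongoing research and open problems. We know of no earlier polynomial algorithm for either version. Our use of one-unit transfers follows Huntington (1928), and narrowing an integer problem around a continuous solution is standard in resource allocation. The new ingredient is the reconstruction in §4.2.

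**Approximation**

Our hardness result starts from the nearest codeword problem (Arora et al. 1997). The reduction stores a vector in the digits of one number, in the spirit of the hardness proofs for simultaneous Diophantine approximation (Lagarias 1985, Rössner and Seifert 1996). Our approximation scheme uses the familiar replacement of a concave function by a few tangents (Magnanti and Stratila 2004), together with Newton's method for fractional problems (Radzik 1998).

## 3 Problem formulation

There are $m\ge2$ locations with positive integer demands $b_j$, and an integer supply $s$ with $0<s<\sum_j b_j$. An *allocation* is an integer vector $x$ with $0\le x_j\le b_j$ and $\sum_jx_j=s$. All numbers are encoded in binary.

### 3.1 Inequity measure

**Definition 1.** *The **utility function** $u_j:[0,b_j]\to\mathbb R$ is concave and piecewise linear, with $u_j(0)=0$, integer breakpoints and positive rational slopes. The **weight** of location $j$ is $w_j=u_j(b_j)$. Its **level** under allocation $x$ is the relative utility $r_j=u_j(x_j)/w_j$.*

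We always evaluate $u_j$ as this concave function, so steeper segments are filled first. We write $\Omega=\sum_jw_j$ and $U(x)=\sum_ju_j(x_j)$.

**Definition 2** (Park and Berenguer 2020)**.** *The **utility-based Gini coefficient** is*
$$G_u(x)=\frac{N(x)}{\Omega\,U(x)},\qquad\text{where}\quad N(x)=\sum_{j<k}w_jw_k\,|r_j-r_k|.$$

Mandell's coefficient is the case $u_j(z)=z$. Multiplying all utilities by one positive constant leaves $G_u$ unchanged.

We describe an allocation by the weight that lies above each level,
$$W_x(t)=\sum_{j:\,r_j>t}w_j .$$
This function is non-increasing and right-continuous, and it determines the Lorenz curve. The next facts are classical; see Yitzhaki (1998) for (a).

**Lemma 1.** *For every allocation $x$:*

**(a)** $N(x)=\int_0^1W_x(t)\,(\Omega-W_x(t))\,dt$.

**(b)** $U(x)G_u(x)\le\sum_j|u_j(x_j)-w_jt|$ *for every real $t$. For $t=U(x)/\Omega$, this sum is at most $2U(x)G_u(x)$.*

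*Proof.* See Appendix A1. □

### 3.2 Model formulation

Our problem is to compute
$$G^*=\min\{G_u(x): x\text{ is an allocation}\}$$
and an allocation that attains it. In Section 4 we also allow integer bounds $\ell_j\le x_j\le h_j$, where $0\le\ell_j\le h_j\le b_j$ and $\sum_j\ell_j\le s\le\sum_jh_j$. An allocation within these bounds is *feasible*.

**Definition 3.** *A feasible allocation is **stable** if no feasible transfer of one unit between two locations lowers $G_u$.*

Every optimal allocation is stable. The converse fails even for Mandell's coefficient.

**Example 1.** *Let $u_j(z)=z$, $b=(3,3,10,10)$ and $s=4$. The allocation $(1,1,1,1)$ has $N=28$. Up to symmetry, its neighbors are $(1,0,2,1)$, $(2,0,1,1)$, $(1,1,2,0)$ and $(2,1,0,1)$, with $N=33,46,48,67$. It is therefore stable. Yet $(0,0,2,2)$ has $N=24$.*

## 4 Resolution method: equal marginal utilities

Throughout this section, all the functions $u_j$ have one common slope on their ranges $[\ell_j,h_j]$. After scaling,
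$$u_j(z)=z+o_j\qquad(\ell_j\le z\le h_j)$$
for constants $o_j$. The weights and the constants may differ between locations. Total utility is then the same for all feasible allocations, so we minimize $N$. If $s=\sum_j\ell_j$, there is only one feasible allocation, and we set this case aside whenever it occurs.

We first describe stable allocations (§4.1), then give the algorithm (§4.2) and analyze it (§4.3).

### 4.1 Structure of stable allocations

The possible levels of location $j$ are $\rho_j(z)=(z+o_j)/w_j$ for the integers $z\in[\ell_j,h_j]$.

**Definition 4.** *A **unit** is a pair $e=(j,z)$ with $z$ an integer and $\ell_j<z\le h_j$. Its **interval** is $I_e=[\rho_j(z-1),\rho_j(z)]$, of length $1/w_j$. Under a feasible allocation $x$, the unit is **delivered** if $z\le x_j$, and its **priority** $\mu_e$ is the average of $W_x$ over $I_e$.*

Since $W_x$ is non-increasing, priorities do not increase along the units of one location.

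**Lemma 2.** *Let $x$ be stable, $e$ a delivered unit and $e'$ an undelivered unit. Then $\mu_e\ge\mu_{e'}$, with equality only if $I_e=I_{e'}$.*

*Proof.* See Appendix A1. □

Fix a stable $x$. Choose a delivered unit of least priority $\alpha$, taking it to be the last delivered unit of its location. Call its interval $I=[p,p']$ *critical*. Let $C_I$ be the set of locations that have a unit with interval $I$. All of them have weight $1/(p'-p)$. Define
$$H(t)=\int_p^t\bigl(W_x(\theta)-\alpha\bigr)\,d\theta .$$
This function is concave, and $H(p)=H(p')=0$. We order the real numbers by $H$, breaking ties in favor of the larger number:
$$a\prec a'\iff H(a)<H(a'),\ \text{ or }\ H(a)=H(a')\text{ and }a<a'.$$
Outside $C_I$, every location follows this one order.

**Lemma 3.** *For a stable $x$:*

**(a)** *Every upper set of $\prec$ is an interval, and $\{t:t\succeq p\}=[p,p']$.*

**(b)** *If $j\in C_I$, then $r_j\in\{p,p'\}$.*

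**(c)** *If $j\notin C_I$, then $r_j$ is the $\prec$-largest possible level of $j$.*

*Proof.* See Appendix A1. □

There may be exponentially many units, but only a few are in doubt.

**Lemma 4.** *With $O(m\log m)$ arithmetic operations, the bounds can be narrowed so that $\sum_j(h_j-\ell_j)\le4m$ and no stable allocation is lost.*

*Proof.* See Appendix A1. □

A stable allocation remains stable under narrower bounds. From now on, units, levels and critical intervals refer to the narrowed bounds. The *grid* is the sorted set of all possible levels. It has at most $5m$ points.

### 4.2 Reconstruction algorithm

The order $\prec$ depends on the unknown allocation. We show that one integer, the supply held by the locations with a possible level in the critical interval, is enough to recover it.

For the interval $I$ of a unit, define $C_I$ as above, and let $J_I$ be the set of locations that have a possible level in $I$.

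**Definition 5.** *A **signature** is a triple $(I,c,k)$, where $I=[p,p']$ is the interval of a unit and $c,k$ are integers with*
$$1\le c\le|C_I|,\qquad \sum_{j\in J_I}\ell_j\le k\le\sum_{j\in J_I}h_j .$$
*The signature of a stable $x$ consists of its chosen critical interval, the number $c$ of members of $C_I$ at level $p'$, and $k=\sum_{j\in J_I}x_j$.*

Given a signature, we assign each location a *menu*. The first $c$ members of $C_I$ have menu $\{p'\}$, and the other members have menu $\{p\}$. The menu of any other location is the set of its possible levels.

The algorithm maintains a *window* $V$ of consecutive grid points. A location is *inside* if its menu meets $V$. The algorithm also maintains three numbers $B,S,Y$, and it compares levels $a<a'$ through
$$\varphi(a,a')=S-aB-(a'-a)Y.$$

| | |
|---|---|
| **Input:** | The narrowed bounds, the grid, and a signature $(I,c,k)$ with $I=[p,p']$. |
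| **Step 1.** | Let $V$ consist of the grid points in $I$. Set $B=\sum_{j\in J_I}w_j$, $S=k+\sum_{j\in J_I}o_j$ and $Y=(S-pB)/(p'-p)$. |
| **Step 2.** | While $V$ has two distinct ends $a<a'$, delete $a$ if $\varphi(a,a')\ge0$ and delete $a'$ otherwise. Assign the deleted level $t$ to each location $j$ that ceases to be inside. For each such $j$, subtract $w_j$ from $B$ and $w_jt$ from $S$; if $t=a'$, also subtract $w_j$ from $Y$. When one point remains, assign it to the locations still inside. |
| **Step 3.** | Restore $V,B,S,Y$ from Step 1. While $V$ is not the whole grid, let $a<a'$ be its two neighboring grid points. Add $a'$ if $\varphi(a,a')\ge0$ and add $a$ otherwise; if there is only one neighbor, add it. Assign the added level $t$ to each location $j$ that becomes inside. For each such $j$, add $w_j$ to $B$ and $w_jt$ to $S$; if $t$ was added on the right, also add $w_j$ to $Y$. |
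| **Output:** | The integer vector that gives each location its assigned level, if its entries sum to $s$. |

Table 1: Reconstruction from a signature.

### 4.3 Worst-case analysis

For the signature of a stable allocation, every value $\varphi(a,a')$ computed in Table 1 equals $H(a')-H(a)$. The levels of the inside locations may be unknown at that moment. However, they enter this difference only through their total utility, which is $S$.

**Lemma 5.** *Given the signature of a stable allocation $x$, the algorithm in Table 1 outputs a feasible $\hat x$ that agrees with $x$ outside $C_I$ and satisfies $W_{\hat x}=W_x$.*

*Proof.* See Appendix A1. □

Trying every signature gives our main result.

**Theorem 1.** *Suppose that all utility functions have one common slope on their ranges $[\ell_j,h_j]$. Then the stable allocations have at most $4m(4m+1)$ distinct Lorenz curves. Given the numbers $w_j$ and $o_j$, a feasible allocation of minimum $G_u$ can be found with $O(m^3)$ arithmetic operations, comparisons and roundings, on numbers of polynomial size.*

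*Proof.* See Appendix A1. □

Taking $u_j(z)=z$ solves minimum-Gini apportionment under any lower and upper bounds. Taking the rounded quotas as bounds gives the problem of Pretolani (2014).

The enumeration also resolves ties in favor of efficiency, which Park and Berenguer define as total utility divided by the sum of fixed and linear transportation costs.

**Corollary 1.** *Under the assumption of Theorem 1, fix a set of open facilities whose integer capacities sum to at least $s$. Among the distribution plans of minimum $G_u$, one of maximum efficiency can be found in polynomial time.*

*Proof.* See Appendix A1. □

## 5 Impact of the location and diminishing returns effects

We now drop the common slope assumption and return to the bounds $0\le x_j\le b_j$.

### 5.1 Unrestricted slopes

An instance of the *nearest codeword problem* consists of a generator matrix of a binary linear code of length $n$ and a target word. Its value $D$ is the least Hamming distance from the target to a codeword.

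**Theorem 2** (Arora et al. 1997)**.** *For every constant $\gamma\ge1$, it is NP-hard, given an instance and a number $D_0$, to distinguish $D\le D_0$ from $D>\gamma D_0$.*

Gaussian elimination decides whether $D=0$. For the remaining instances, each of the two effects can encode $D$ up to a constant factor.

**Theorem 3.** *From a nearest codeword instance with a nonzero code and $D\ge1$, one can construct in polynomial time a positive integer $M$ and an allocation instance with $m\le(n+1)^2$ such that*
$$D/8\le M\,G^*\le5D .$$
*The allocation instance can be required to have either of the following forms:*

**(a)** *All utilities are linear, and all but one are $u_j(z)=z$.*

**(b)** *$u_j(z)=b_j\,v(z/b_j)$ for every $j$, where $v$ is a single increasing concave function with two linear pieces.*

*Consequently, unless P = NP, neither class admits a polynomial algorithm with a constant approximation ratio.*

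*Proof.* See Appendix A1. □

Any stronger gap for the nearest codeword problem transfers in the same way. Gao (2026) records that a report by OpenAI obtains the factor $n^{1/200}$. Granting that result, Theorem 3 excludes the ratio $m^c$ for every $c<1/400$.

### 5.2 Bounded slopes

The instances in Theorem 3 have an exponentially large slope ratio $\kappa$. When $\kappa$ is moderate, optimal allocations stay near the perfectly equitable fractional allocation. Let $q^*$ be the unique real vector with sum $s$ at which all relative utilities are equal.

**Lemma 6.** *We have $G^*\le\kappa m/s$. Every optimal allocation $x^*$ satisfies $|x^*_j-q^*_j|\le4\kappa^2m$ for all $j$.*

*Proof.* See Appendix A1. □

Suppose that all but $g$ locations have $u_j(z)=z$. We can try the at most $8\kappa^2m+1$ candidate amounts for each exceptional location, fix them through the bounds, and apply Theorem 1. This is an exact polynomial algorithm for fixed $g$ and polynomially bounded $\kappa$. Thus, unless P = NP, the hardness in Theorem 3(a) needs a superpolynomial slope ratio.

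For general utilities we obtain an approximation scheme.

**Theorem 4.** *For utilities as in Definition 1 and any integer $K\ge1$, an allocation with $G_u\le(1+4/K^2)\,G^*$ can be found in time $(\kappa m)^{O(K)}$ times a polynomial in the input size.*

*Proof.* See Appendix A1. □

## 6 Numerical illustrations

### 6.1 Running the algorithm

**Example 2.** *Continue Example 1 with the bounds $x_1,x_2\in\{0,1\}$ and $x_3,x_4\in\{1,2\}$. The grid is $0,\frac1{10},\frac15,\frac13$.*

*The signature $([\frac1{10},\frac15],2,4)$ places the large locations at level $\frac15$ and starts with $(B,S,Y)=(20,4,20)$. Step 3 finds $\varphi(0,\frac13)=-\frac83$, so the small locations get level $0$. The output is the optimum $(0,0,2,2)$.*

*The signature $([0,\frac13],2,4)$ starts with $(B,S,Y)=(26,4,12)$. Step 2 deletes $0$ on a tie. It then finds $\varphi(\frac1{10},\frac13)=-\frac75$ and deletes $\frac13$, leaving $(B,S,Y)=(20,2,6)$. Finally $\varphi(\frac1{10},\frac15)=-\frac35$, so the large locations get level $\frac1{10}$. The output is the stable allocation $(1,1,1,1)$.*

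### 6.2 Impact of quota constraints

For $u_j(z)=z$, the *quota* of location $j$ is $sb_j/\sum_kb_k$. An allocation *respects quota* if it rounds every quota up or down. This restriction can nearly double the inequity.

**Proposition 1.** *For $u_j(z)=z$, some allocation that respects quota has $G_u\le2G^*$. The factor 2 cannot be lowered.*

*Proof.* See Appendix A1. □

A loss already occurs for $b=(1,1,1,6)$ and $s=3$. Respecting quota forces $N=10$, whereas $(0,0,0,3)$ has $N=9$.

These questions matter most when there are few units per location, as with vehicles, medical equipment or seats. In the Angola study of Park and Berenguer, $\kappa=4$, $m=13$ and $s$ is about 400,000, so Lemma 6 already gives $G^*<0.0002$.

## 7 Concluding remarks

We have studied the equitable end of the trade-off curve for indivisible supply. It can be computed in cubic time when marginal utilities agree. It can be approximated arbitrarily well when their ratio is polynomially bounded. Without such a bound, either the location effect or the diminishing returns effect makes every constant approximation ratio NP-hard.

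Two questions remain. First, we do not know whether exact minimization is polynomial for general utilities with bounded $\kappa$. With different slopes, the locations no longer follow one order, and the window argument does not apply. Second, we do not know whether the quadratic bound on the number of stable Lorenz curves is attained.

## Appendix

### A1. Proofs

*Proof of Lemma 1.* The number $|r_j-r_k|$ is the length of the set of $t$ for which exactly one of $r_j,r_k$ exceeds $t$. Summing with weights $w_jw_k$ gives (a).

The inequality $|r_j-r_k|\le|r_j-t|+|r_k-t|$ gives $N\le\Omega\sum_jw_j|r_j-t|$. If $t=U/\Omega$, the weighted mean of the levels, then
$$2N=\sum_jw_j\sum_kw_k|r_j-r_k|\ge\Omega\sum_jw_j|r_j-t|.$$
Dividing by $\Omega$ gives (b). □

*Proof of Lemma 2.* Write $W=W_x$. Suppose first that $e=(j,x_j)$ and $e'=(k,x_k+1)$. If $j=k$, then $W$ drops by at least $w_j$ at the common endpoint $r_j$ of the two intervals, so $\mu_e>\mu_{e'}$.

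If $j\ne k$, moving one unit from $j$ to $k$ is feasible. Except at finitely many points, it changes $W$ by
$$\Delta=w_k\mathbf 1_{I_{e'}}-w_j\mathbf 1_{I_e},$$
and $\int\Delta=0$. By Lemma 1(a), $N$ changes by
$$\int(\Omega\Delta-2W\Delta-\Delta^2)=2(\mu_e-\mu_{e'})-\int\Delta^2 .$$
Stability gives $\mu_e-\mu_{e'}\ge\frac12\int\Delta^2$. The right side is positive unless $I_e=I_{e'}$.

Now let $e$ be any delivered unit of $j$ and $e'$ any undelivered unit of $k$. Put $f=(j,x_j)$ and $f'=(k,x_k+1)$. Then
$$\mu_e\ge\mu_f\ge\mu_{f'}\ge\mu_{e'}.$$
If equality holds throughout, then $I_f=I_{f'}=[r_k,r_j]$, and $W$ drops at both ends of this interval. Every earlier unit of $j$ therefore has a strictly larger priority, and every later unit of $k$ has a strictly smaller one. Hence $e=f$ and $e'=f'$. □

*Proof of Lemma 3.* Let $a<t<a'$. If $H(a)\le H(a')$, concavity gives $H(t)\ge H(a)$, so $t\succ a$. Otherwise it gives $H(t)>H(a')$, so $t\succ a'$. Thus upper sets are intervals.

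Concavity also gives $H\ge0$ on $[p,p']$ and $H\le0$ to the left of $p$. The critical unit is the last delivered unit of its location, so $W_x$ drops at $p'$. Hence
$$W_x(t)<\alpha\quad\text{for }t\ge p', \tag{1}$$
and $H<0$ to the right of $p'$. With the tie-breaking rule, this proves (a).

A unit $e$ of location $j$ with interval $[a,a']$ satisfies $\mu_e-\alpha=w_j(H(a')-H(a))$. By the definition of $\alpha$ and Lemma 2, whenever $[a,a']\ne I$,
$$e\text{ is delivered}\iff\mu_e\ge\alpha\iff a\prec a'. \tag{2}$$
If $j\in C_I$, its units before $I$ have priority at least $\alpha$. By (1), its units after $I$ have priority below $\alpha$. So (2) gives (b).

If $j\notin C_I$, then (2) applies to all its units. Its possible levels increase in the order $\prec$ up to $r_j$ and decrease afterwards. This gives (c). □

*Proof of Lemma 4.* Let $q_j(t)$ be the point of $[\ell_j,h_j]$ nearest to $w_jt-o_j$, and let $Q(t)=\sum_jq_j(t)$. These functions are continuous and non-decreasing. In particular, $Q(t)\le Q(t')$ implies $q_j(t)\le q_j(t')$ for all $j$.

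Let $x$ be stable, and put $\tau=\min\{t:W_x(t)<\alpha\}$. Since $W_x(p)\ge\alpha$, (1) and right-continuity show that $\tau$ exists and lies in $(p,p']$.

If $x_j>\ell_j$, the unit $(j,x_j)$ has priority at least $\alpha$, so $\rho_j(x_j-1)<\tau$. If $x_j<h_j$, then by (2) the unit $(j,x_j+1)$ has interval $I$ or priority below $\alpha$. In both cases $\rho_j(x_j+1)\ge\tau$. It follows that $|x_j-q_j(\tau)|\le1$ for every $j$, and so $|Q(\tau)-s|\le m$.

By sorting the $2m$ breakpoints of $Q$, compute $t^-$ and $t^+$ with
$$Q(t^-)=\max\Bigl\{s-m,\sum_j\ell_j\Bigr\},\qquad Q(t^+)=\min\Bigl\{s+m,\sum_jh_j\Bigr\}.$$
Then $Q(t^-)\le Q(\tau)\le Q(t^+)$, so
$$q_j(t^-)-1\le x_j\le q_j(t^+)+1 .$$
These intervals do not depend on $x$, and their total length is at most $4m$. Intersect them with $[\ell_j,h_j]$ and round their ends inward. □

*Proof of Lemma 5.* Obtain $\hat x$ from $x$ by placing the first $c$ members of $C_I$ at level $p'$ and the other members at level $p$. By Lemma 3(b), this only exchanges single units between locations of equal weight. It preserves feasibility and $W_x$, and hence $H$. It also preserves $k$, because $C_I\subseteq J_I$.

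Let $\hat r_j$ be the levels of $\hat x$. By Lemma 3(c), each $\hat r_j$ is the $\prec$-largest element of the menu of $j$.

Call a window *correct* if it is a nonempty upper set of $\prec$ on the grid. If $V$ is correct, then $j$ is inside exactly when $\hat r_j\in V$. We prove by induction that the algorithm's window is always correct and that
$$B=\sum_{\hat r_j\in V}w_j,\qquad S=\sum_{\hat r_j\in V}w_j\hat r_j,\qquad Y=\alpha-\sum_{\hat r_j>\max V}w_j. \tag{3}$$

Let $a<a'$ be the two ends of a window, or its two neighbors. Consider the contribution of location $j$ to $\int_a^{a'}W_x$. It is $0$ if $\hat r_j<\min V$, it is $w_j(\hat r_j-a)$ if $\hat r_j\in V$, and it is $w_j(a'-a)$ if $\hat r_j>\max V$. Thus the values in (3) satisfy
$$H(a')-H(a)=S-aB-(a'-a)Y. \tag{4}$$

The initial window is correct by Lemma 3(a), and its inside locations are exactly $J_I$. Since $w_j\hat r_j=\hat x_j+o_j$, Step 1 sets $B$ and $S$ as in (3). Since $H(p)=H(p')$, equation (4) shows that it also sets $Y$ as in (3).

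Suppose that the claim holds for $V$ in Step 2. Deleting the $\prec$-least point of $V$ gives the next smaller upper set. By Lemma 3(a), that point is an end of $V$. By (4) and the tie-breaking rule, Step 2 deletes it. Both windows are correct, so the locations that cease to be inside are exactly those whose level $\hat r_j$ is the deleted point. They are assigned correctly, and the updates preserve (3).

In Step 3, adding the $\prec$-largest grid point outside $V$ gives the next larger upper set. By Lemma 3(a), that point is a neighbor of $V$. If there are two neighbors, (4) shows that Step 3 chooses it. The locations that become inside are exactly those whose level is the added point, and the updates again preserve (3).

Step 2 assigns all locations in $J_I$, and Step 3 assigns all others. The output is therefore $\hat x$. □

*Proof of Theorem 1.* Apply Lemma 4. The number of pairs $(I,c)$ is $\sum_I|C_I|$, which equals the number of units and is at most $4m$. Each pair allows at most $4m+1$ values of $k$. By Lemma 5, the signature of a stable allocation determines $W_x$. This proves the bound on Lorenz curves.

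Run Table 1 on every signature and keep the output with the least $N$. Each output is feasible. An optimal allocation is stable, so Lemmas 5 and 1(a) show that some output is optimal.

For one signature, store at each grid point the locations whose menus contain it. For each location, keep a count of its menu points in $V$. The menus have at most $5m$ entries in total, and each grid point is deleted or added at most once. A run therefore takes $O(m)$ operations. Evaluating $N$ along the sorted grid by Lemma 1(a) takes another $O(m)$. The total is $O(m^3)$.

Each of $B,S,Y$ is its initial value plus or minus at most $m$ terms of the form $w_j$ or $z+o_j$. Hence all numbers have polynomial size. □

*Proof of Corollary 1.* Total utility and fixed costs are constant, so we minimize transportation cost. Consider the signatures $(I,c,k)$ whose output minimizes $N$. Changing which $c$ members of $C_I$ are at level $p'$ in such an output gives another minimizer. By Lemmas 3(b) and 5, every minimizer arises in this way.

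For each such signature, solve a minimum-cost flow problem from the facilities to the locations. A location outside $C_I$ demands its amount in the output. A member of $C_I$ demands the amount for level $p$ and has a zero-cost arc of capacity one to an additional node of demand $c$. An integral optimal flow gives the cheapest choice of members and shipments. There are $O(m^2)$ flow problems. □

*Proof of Theorem 3.* Form a binary matrix $A$ whose column $0$ is the target and whose columns $1,\dots,d$ are a basis of the code. Delete its zero rows, and let $n$ now denote the number of remaining rows. Then $1\le d\le n$ and $1\le D\le n$.

For $\xi\in\{0,1\}^{d+1}$, let $\mathrm{wt}(\xi)$ count the rows $i$ for which $\sum_kA_{ik}\xi_k$ is odd. Thus $D=\min\{\mathrm{wt}(\xi):\xi_0=1\}$.

*Construction.* Put $R=6n(d+1)$. Create the following locations, each with a positive integer *size* $\beta_j$:

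- location $0$, of size $1$;
- for each row $i$, one row location of size $\sum_{k=0}^dA_{ik}R^k$;
- for each $k=0,\dots,d$, exactly $n$ digit locations of size $2R^k$.

There are $m=n(d+2)+1\le(n+1)^2$ locations. Let
$$M=\sum_j\beta_j,\qquad s=\lceil2M/3\rceil,\qquad\eta=\frac1{4sM}.$$
We have $M\ge2nR\ge24n$, and so $s<3M/4$.

For (a), set $b_j=\beta_j$ and $u_j(z)=z$ for $j\ne0$. Set $b_0=s$ and $u_0(z)=z/s$.

For (b), set $b_j=s\beta_j$ and $u_j(z)=\min\{z,\beta_j\}+\eta(z-\beta_j)^+$ for all $j$. This has the required form with $v(\theta)=\min\{\theta,1/s\}+\eta(\theta-1/s)^+$.

In both cases the weights are proportional to the sizes. Lemma 1(b) therefore holds with $\beta_j$ and $M$ in place of $w_j$ and $\Omega$.

*Rounding error.* Let $\|\cdot\|$ denote distance to the nearest integer, and put $\Lambda(t)=\sum_{j\ne0}\|\beta_jt\|$. For any $t$, write
$$R^kt\equiv\xi_k/2+\delta_k\pmod1,\qquad\xi_k\in\{0,1\},\quad|\delta_k|\le1/4,$$
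and let $E=\sum_k|\delta_k|$. The digit locations contribute exactly $2nE$ to $\Lambda(t)$. A row location contributes an amount within $E$ of $1/2$ if its row is counted by $\mathrm{wt}(\xi)$, and within $E$ of $0$ otherwise. Hence
$$\tfrac12\mathrm{wt}(\xi)+nE\le\Lambda(t)\le\tfrac12\mathrm{wt}(\xi)+3nE. \tag{5}$$

Suppose that $0<t<3/4$. If $\xi_0=1$, then $\Lambda(t)\ge D/2$. If $\xi_0=0$, then $t=\delta_0$, and $\Lambda(t)\ge nt\ge Dt$. In either case,
$$\Lambda(t)\ge Dt/2. \tag{6}$$

*Lower bound.* In both constructions, every allocation has $1\le U\le s$. Thus $t=U/M$ lies in $[1/M,3/4)$. The utilities of the locations $j\ne0$ differ from integers by a total of at most $\eta s\le t/4$. By Lemma 1(b) and (6),
$$2Mt\,G_u\ge\sum_j|u_j(x_j)-\beta_jt|\ge\Lambda(t)-t/4\ge Dt/4 .$$
So $MG^*\ge D/8$.

*Upper bound.* Choose $\xi$ with $\xi_0=1$ and $\mathrm{wt}(\xi)=D$, and put $t=\frac12\sum_k\xi_kR^{-k}$. Since $R$ is even, $R^kt\equiv\xi_k/2+\delta_k\pmod 1$ with $0\le\delta_k\le1/R$. Thus $1/2\le t\le7/12$, and (5) gives $\Lambda(t)\le D/2+1/2\le D$.

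For $j\ne0$, let $x_j$ be an integer nearest to $\beta_jt$. Then $0\le x_j\le\beta_j$, so $u_j(x_j)=x_j$. Moreover,
$$\sum_{j\ne0}x_j\le\frac{7M}{12}+D\le\frac{15M}{24}<s .$$
Give the remaining supply to location $0$, whose demand is $s$. Its utility lies in $[0,1+\eta s]$, which is within $1$ of $t$. Consequently,
$$\sum_j|u_j(x_j)-\beta_jt|\le D+1\le2D,\qquad U\ge Mt-2D\ge\frac{5M}{12}.$$
Lemma 1(b) gives $MG^*\le24D/5\le5D$.

Finally, an allocation with $G_u\le\gamma G^*$ yields a number $8MG_u$ between $D$ and $40\gamma D$. Theorem 2, applied with the constant $40\gamma$, gives the last assertion. □

*Proof of Lemma 6.* Scale the utilities so that all slopes lie in $[1,\kappa]$. Then $s\le U(x)\le\kappa s$ for every allocation. For $t\in[0,1]$, put $q_j(t)=u_j^{-1}(w_jt)$. These functions are continuous and strictly increasing, and $q^*=q(t^*)$ for the unique $t^*$ with $\sum_jq_j(t^*)=s$.

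Round the entries of $q^*$ up or down to obtain an allocation. Each utility changes by at most $\kappa$, so Lemma 1(b) gives $G^*\le\kappa m/s$.

Let $x^*$ be optimal and $t=U(x^*)/\Omega$. By Lemma 1(b),
$$\sum_j|x_j^*-q_j(t)|\le\sum_j|u_j(x^*_j)-w_jt|\le2U(x^*)G^*\le2\kappa^2m .$$
The differences $q_j(t)-q_j(t^*)$ all have the same sign. Hence
$$\sum_j|q_j(t)-q_j^*|=\Bigl|\sum_jq_j(t)-s\Bigr|\le2\kappa^2m .$$
The triangle inequality completes the proof. □

*Proof of Theorem 4.* Compute $q^*$ by sorting the breakpoints of the functions $q_j$ in the preceding proof. Let $Z_j$ be the set of integers in $[0,b_j]$ within $4\kappa^2m$ of $q_j^*$. Let $T$ consist of $0$, $1$ and all levels $u_j(z)/w_j$ with $z\in Z_j$. Then $|T|=O(\kappa^2m^2)$. Define
$$\Gamma=\Bigl\{\frac{i^2}{2K^2},\ 1-\frac{i^2}{2K^2}\ :\ i=0,\dots,K\Bigr\}.$$

There are at most $|T|^{2K}$ non-increasing, right-continuous step functions $\omega:[0,1)\to\Omega\Gamma$ with jumps in $T$. For each of them, define $N_\omega(x)=N(x)+\int_0^1(W_x-\omega)^2$. By Lemma 1(a),
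$$N_\omega(x)=\int_0^1\omega^2+\sum_jw_j\int_0^{r_j}(\Omega-2\omega).$$
Thus $N_\omega\ge N$, and $N_\omega$ is separable in $x$.

The allocations in $\prod_jZ_j$ correspond to the source-sink paths of an acyclic network whose nodes record an index $j$ and the partial sum $x_1+\dots+x_j$. Its size is polynomial in $\kappa m$. Both $N_\omega$ and $U$ are sums of arc values, with the constant term placed on the first layer.

Newton's method minimizes a ratio of linear functions with positive denominator over a set of binary vectors using a number of linear optimizations polynomial in the dimension (Radzik 1998). Here each linear optimization is an acyclic shortest path problem. For every $\omega$, we use this method to compute a minimizer $x_\omega$ of $N_\omega/U$. We return the $x_\omega$ with the least $G_u$.

For the guarantee, round each $\theta\in[0,1]$ to a point $\bar\theta\in\Gamma$, downward if $\theta\le1/2$ and upward otherwise. This map is non-decreasing. If $\theta=\sigma^2/(2K^2)\le1/2$ with $\sigma\ge0$, then $0\le\theta-\bar\theta\le\sigma/K^2$. Therefore
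$$(\theta-\bar\theta)^2\le\frac{2\theta}{K^2}\le\frac{4\theta(1-\theta)}{K^2}.$$
By symmetry, the final bound also holds for $\theta>1/2$.

An optimal $x^*$ lies in $\prod_jZ_j$ by Lemma 6. Rounding $W_{x^*}/\Omega$ pointwise and multiplying by $\Omega$ gives one of the functions $\omega$. By Lemma 1(a), it satisfies $N_\omega(x^*)\le(1+4/K^2)N(x^*)$. Hence
$$G_u(x_\omega)\le\frac{N_\omega(x_\omega)}{\Omega U(x_\omega)}\le\frac{N_\omega(x^*)}{\Omega U(x^*)}\le\Bigl(1+\frac4{K^2}\Bigr)G^*. \qquad\square$$

*Proof of Proposition 1.* The largest-remainder allocation respects quota and minimizes the total absolute deviation from the quotas over all allocations (Balinski and Young 2001). By Lemma 1(b), this deviation lies between $sG_u(x)$ and $2sG_u(x)$ for every allocation $x$. The factor 2 follows.

For sharpness, take integers $\nu\ge2$ and $L\ge1$. Let $\nu$ locations have demand $1$, let one have demand $\nu L$, and let $s=L+1$. The large location has quota exactly $L$. An allocation that respects quota therefore gives it $L$ units and gives one unit to a small location, so $N=(\nu-1)(2L+1)$. Giving all supply to the large location yields $N=\nu(L+1)$. The ratio tends to 2 as $\nu$ and $L$ grow. □
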